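# Limits on the Benefit of Dependent Sampling for Linear Discriminant Analysis in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far dependence among training points can lower the error of linear discriminant analysis (LDA) when the dimension $p$ and sample size $n$ satisfy $p/n\to\gamma\in(0,1)$. The two classes are Gaussian, with equal priors, a common covariance matrix and Mahalanobis distance $\Delta$. The training sample is jointly Gaussian and independent of the test point, and the error is averaged over the direction separating the classes. The answer depends on the condition number $\kappa$ of the joint covariance of the standardized sample. If $\kappa=o(n)$, the limiting error is at least $\Phi(-\frac{\Delta}{2}\sqrt{1-\gamma})$, whatever the correlation structure. For equal class sizes this bound is attained, so that $n$ such points are asymptotically worth at most $n+4(n-p)/\Delta^2$ independent ones. Again for equal class sizes, the best dependence with $\kappa\le k_n$ reaches the Bayes error if and only if $k_n/n\to\infty$. The Bayes error is also out of reach for singular dependence, provided the marginals are correct and the average correlations are square summable.

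**Keywords:** Linear discriminant analysis; Correlated data; Expected error; Gaussian processes; High-dimensional asymptotics; Sample covariance matrix

## 1. Introduction

Correlation among training points is usually regarded as a loss of information. Zollanvari, Hua and Dougherty [1] showed that it can also be a gain. They computed the error moments of univariate LDA under arbitrary Gaussian dependence, and gave an example in which three points per class perform as well as nine independent ones. This raises the question of how large the gain can be. We study that question when the number of features is comparable to the sample size.

The subject began with Basu and Odell [2], who examined equicorrelated training data. McLachlan [3], Tubbs [4], and Lawoko and McLachlan [5] followed with large-sample expansions for equicorrelated and serially correlated data. For independent data with $p$ proportional to $n$, the error is given by the formula of Deev and Raudys [6]. That formula contains one penalty for estimating the means and another, the factor $\sqrt{1-p/n}$, for estimating the covariance [7].

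A more recent line of work computes high-dimensional risks under specified forms of dependence. It treats ridge regression with a Kronecker covariance [8], logistic regression with a finite sum of Kronecker products [9], and time-series regression [10]. Those papers evaluate a given sampling scheme. Here we optimize over schemes and assume neither stationarity nor a product structure.

Negative correlation easily removes the penalty for the means, so the issue is the covariance penalty. For the direction-averaged error we prove the following.

- If the condition number of the joint covariance is $o(n)$, dependence cannot reduce the covariance penalty at all (Theorem 4).
- If it is of order $n$, the penalty can be reduced but not removed. If it may grow faster than $n$, the penalty can be removed (Theorems 8 and 9).
- With correct marginals and $p\le n=O(p)$, no Gaussian dependence makes the standardized sample covariance consistent in normalized Frobenius norm (Theorem 7).

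The first result uses a resolvent bound of Bandeira, Boedihardjo and van Handel [11]. The last concerns dependence too strong for that bound and needs a different argument.

## 2. Linear Discriminant Analysis: Independent Sampling

Let class $i$ have distribution $N(\mu_i,\Sigma)$ on $\mathbb R^p$ and prior probability $1/2$, for $i=0,1$. Write $\mu_0-\mu_1=\Delta\Sigma^{1/2}u$, where $|u|=1$ and $\Delta>0$ is fixed. The Bayes error is $\Phi(-\Delta/2)$, with $\Phi$ the standard normal distribution function.

Given $n=n_0+n_1$ training points with class means $\bar X^0,\bar X^1$ and pooled covariance $\hat\Sigma$, LDA assigns $X$ to class 0 when

$$\Big(X-\frac{\bar X^0+\bar X^1}{2}\Big)^T\hat\Sigma^{-1}(\bar X^0-\bar X^1)>0 .$$

Its true error $\varepsilon$ is the probability of misclassifying an independent test point. For independent sampling with $n_0=n_1$ and $p/n\to\gamma<1$, it is known [6, 7] that

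$$E[\varepsilon]\to\Phi\Big(-\frac{\Delta^2\sqrt{1-\gamma}}{2\sqrt{\Delta^2+4\gamma}}\Big).\tag{1}$$

## 3. Performance of LDA in the Multivariate Gaussian Dependent Sampling Model

**Definition 1.** In the *multivariate Gaussian dependent sampling (MGDS) model*, the training points are $X_j=\mu_{y_j}+\Sigma^{1/2}Z_j$, with fixed labels $y_j$. The vector $(Z_1,\dots,Z_n)$ is centered Gaussian. Its $np\times np$ covariance $\mathbf C$ has blocks $C_{ij}=E[Z_iZ_j^T]$ and condition number $\kappa\in[1,\infty]$. The model is *calibrated* if every $C_{jj}=I$, so that each point has the distribution of its class.

Throughout, $n\ge p+2$ and $\hat\Sigma$ is assumed invertible almost surely. The latter is automatic when $\kappa<\infty$.

**Definition 2.** The *direction-averaged error* $\bar\varepsilon(\mathbf C)$ is $E[\varepsilon]$ averaged over $u$ uniform on the unit sphere, with $\mathbf C$ fixed.

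**Remark 1.** Averaging expresses that the sampling scheme does not know the direction it is meant to find. A lower bound on $\bar\varepsilon$ also holds for the worst $u$, but is not asserted for each $u$.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for the Schatten norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Constants $c$, $K$, $A$ and those in $O(\cdot)$ are absolute unless stated otherwise. For a centered Gaussian matrix $Y$, let $v(Y)^2$ be the norm of the covariance matrix of its entries.

### 3.1. True error and the sample spectrum

Let $Z$ have rows $Z_j^T$, and let $\Pi$ be the projection of corank 2 that subtracts class means. Put

$$Y=\Pi Z/\sqrt n,\qquad S=Y^TY .$$

Thus $S$ is the standardized pooled covariance, and $v(Y)^2\le\|\mathbf C\|/n$. Let $s_1\le\dots\le s_p$ be the eigenvalues of $S$, and define

$$k=\lceil\sqrt p\,\rceil,\qquad m_i=\frac1{\max(s_i,s_k)},\qquad \rho=\frac{\sum_i m_i}{(p\sum_i m_i^2)^{1/2}} .$$

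**Lemma 1.** In the MGDS model, $\bar\varepsilon(\mathbf C)\ge\Phi\big(-\frac\Delta2(E\rho+Kp^{-1/4})\big)$.

*Proof:* See the Appendix.

LDA can therefore approach the Bayes error only if the spectrum of $S$ is nearly flat.

### 3.2. Well-conditioned dependence

In the next two lemmas, $Y$ is any centered Gaussian $n\times p$ matrix with $p\le n$, and $S=Y^TY$. For $\lambda>0$, the Dyson equations

$$M=(\lambda I+E[Y^TNY])^{-1},\qquad N=(I+E[YMY^T])^{-1}\tag{2}$$

have a unique positive definite solution, smooth in $\lambda$. Moreover $p^{-1}\operatorname{tr}M=\int(\lambda+s)^{-1}d\nu(s)$ for a probability measure $\nu$ on $[0,\infty)$ [11, 12]. Put

$$a(\lambda)=\int\frac{\lambda}{\lambda+s}\,d\nu,\qquad b(\lambda)=\int\Big(\frac{\lambda}{\lambda+s}\Big)^2d\nu,$$

and define $\hat a,\hat b$ in the same way from the empirical spectral measure of $S$.

**Lemma 2.** $E|\hat a(\lambda)-a(\lambda)|\le K\,(n/p)\,\big(v(Y)^2/\lambda\big)^{1/11}$.

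**Lemma 3.** $a^2\le b\,\big[1-\frac pn(1-a)^2\big]$ for every $\lambda>0$.

*Proofs:* See the Appendix.

The bound in Lemma 2 does not involve the overall size of $Y$. This matters because LDA is governed by the small eigenvalues of $S$, which may lie far below the large ones.

**Theorem 4.** Let $p/n\to\gamma\in(0,1)$.

(i) For every sequence of MGDS models with $\kappa/n\to0$, calibrated or not,

$$\liminf\bar\varepsilon(\mathbf C)\ge\Phi\Big(-\frac\Delta2\sqrt{1-\gamma}\Big).\tag{3}$$

(ii) If $n_0=n_1$ and $k_n\to\infty$, there are calibrated models with $\kappa\le k_n$ whose errors converge to the right side of (3).

*Proof:* See the Appendix.

Equating the right side of (3) with (1) for $m$ independent points gives

$$m=n+\frac{4(n-p)}{\Delta^2}.\tag{4}$$

To leading order, this is the most that $n$ points with $\kappa=o(n)$ can be worth.

### 3.3. Strong dependence

The total variance of the entries of $n^{-1}Z^TZ$ is

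$$\frac1{n^2}\sum_{i,j}\big[(\operatorname{tr}C_{ij})^2+\operatorname{tr}(C_{ij}^2)\big].$$

The second term is negative for skew-symmetric cross-covariances, so strong dependence can cancel much of the first. The next lemma limits this cancellation.

**Lemma 5.** Let $B\ge1$, and let $Y$ be a centered Gaussian $n\times p$ matrix with $n\le Bp$. Suppose that $\|EY^TY\|$, $\|EYY^T\|$ and $v(Y)$ are at most 1, and that $E\|Y\|_2^2\ge p/B$. Then

$$E\|Y^TY-EY^TY\|_2^2\ge cB^{-294}p .$$

To pass from variance to the bulk of the spectrum, we remove outlying singular values by deterministic projections.

**Lemma 6.** Let $Y$ be a centered Gaussian $n\times p$ matrix and let $0<\eta\le1/2$. Suppose the expected number of singular values of $Y$ above 2 is at most $\eta p$. Then there are deterministic orthogonal projections $P,Q$ of corank $O(\sqrt\eta\,p)$ such that $Y'=PYQ$ satisfies $\|EY'Y'^T\|\le16$ and $\|EY'^TY'\|\le16$.

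**Theorem 7.** There is an absolute constant $A$ with the following property. Let $B\ge2$, and let $Y$ be a centered Gaussian $n\times p$ matrix with $p\le n\le Bp$ and $v(Y)^2\le B$. Then the eigenvalues $s_i$ of $Y^TY$ satisfy

$$E\,\frac1p\sum_i\min(1,|s_i-1|)\ge B^{-A}.$$

*Proofs:* See the Appendix.

A calibrated model has $\|\mathbf C\|\le n$. Hence $p^{-1}E\|S-I\|_2^2\ge B^{-2A}$ in every calibrated model with $n\le Bp$, with no assumption on the dependence.

**Theorem 8.** There is an absolute constant $A$ with the following property. Let $B\ge2$, $n\le Bp$ and $p\ge B^A$. Suppose that either

(a) $\kappa\le Bn$, or

(b) the model is calibrated, and the average correlations $R_{ij}=p^{-1}\operatorname{tr}C_{ij}$ satisfy $n^{-1}\sum_{i,j}R_{ij}^2\le B$.

Then

$$\bar\varepsilon(\mathbf C)\ge\Phi\Big(-\frac\Delta2\,(1-B^{-A})\Big).$$

*Proof:* See the Appendix.

Condition (b) allows $\mathbf C$ to be singular. It even allows one training point to determine all the others. Some condition is needed, because LDA ignores the scale of $S$, as the next result shows.

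**Theorem 9.** Let $n_0=n_1$ and $p/n\to\gamma\in(0,1)$. For every $\eta>0$ there are $B<\infty$ and calibrated models with $\kappa\le Bn$ such that $\limsup\bar\varepsilon(\mathbf C)\le\Phi(-\Delta/2)+\eta$.

*Proof:* See the Appendix.

**Corollary 10.** Let $n_0=n_1$ and $p/n\to\gamma\in(0,1)$. Let $\varepsilon_n^*$ be the infimum of $\bar\varepsilon(\mathbf C)$ over calibrated models with $\kappa\le k_n$, where $1\le k_n<\infty$.

(i) If $k_n\to\infty$ and $k_n/n\to0$, then $\varepsilon_n^*\to\Phi(-\frac\Delta2\sqrt{1-\gamma})$.

(ii) $\varepsilon_n^*\to\Phi(-\Delta/2)$ if and only if $k_n/n\to\infty$.

*Proof:* Part (i) is Theorem 4. In (ii), sufficiency follows from Theorem 9 by a diagonal argument. For necessity, apply Theorem 8(a) along a subsequence on which $k_n/n$ is bounded. ∎

## 4. Applications

In both models below, the two classes are sampled from independent stationary processes.

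### 4.1. First-order vector autoregressive model

In class $i$, let $Z_t=\Psi_iZ_{t-1}+e_t$, where the $e_t\sim N(0,I-\Psi_i\Psi_i^T)$ are independent and $\|\Psi_i\|\le\psi<1$. The spectral density lies between $\frac{1-\psi}{1+\psi}I$ and $\frac{1+\psi}{1-\psi}I$, so $\kappa\le(\frac{1+\psi}{1-\psi})^2$. Thus (3) holds for all such coefficient matrices whenever $(1-\psi)\sqrt n\to\infty$.

### 4.2. First-order vector moving-average model

Let $Z_t=(I+\Psi_i\Psi_i^T)^{-1/2}(e_t+\Psi_ie_{t-1})$, where the $e_t\sim N(0,I)$ are independent and $\|\Psi_i\|\le\psi<1$. Now $\kappa\le2(\frac{1+\psi}{1-\psi})^2$, and (3) holds under the same condition.

## 5. Numerical Examples

The table evaluates (1), (3) and (4) at $\Delta=2$, where the Bayes error is 0.159.

| $p/n$ | Independent sampling | Best dependence with $\kappa=o(n)$ | $m/n$ |
|---|---|---|---|
| 0.1 | 0.183 | 0.171 | 1.9 |
| 0.5 | 0.282 | 0.240 | 1.5 |
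| 0.9 | 0.409 | 0.376 | 1.1 |

The relative gain in sample size is smallest when data are scarcest.

## 6. Conclusion

For the direction-averaged error of high-dimensional LDA, dependence with condition number $o(n)$ can remove the cost of estimating the means but cannot lower the cost of estimating the covariance. Reaching the Bayes error requires a condition number of larger order than $n$, and for equal class sizes any such order suffices. We have not optimized the exponents in Theorems 7 and 8. The exact optimal error when $\kappa/n$ tends to a positive constant remains open.

## Appendix

We use one concentration fact repeatedly. If $x\mapsto f(x^2)$ is $O(1)$-Lipschitz, then Mirsky's inequality for singular values and the Gaussian Poincaré inequality give

$$\operatorname{Var}\Big(\frac1p\sum_if(s_i/s)\Big)=O\Big(\frac{v(Y)^2}{ps}\Big).\tag{5}$$

### Proof of Lemma 1

In standardized coordinates the LDA direction is $w=S^{-1}(u+e)$, where $e=(\bar Z^0-\bar Z^1)/\Delta$. Put $x=u^Tw/|w|$ and $\beta=w^T(\bar Z^0+\bar Z^1)/(2|w|)$. Then

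$$\varepsilon=\tfrac12\Phi(-\tfrac\Delta2x+\beta)+\tfrac12\Phi(-\tfrac\Delta2x-\beta)\ge\Phi(-\tfrac\Delta2x_+).\tag{6}$$

By convexity, it suffices to prove $E_ux_+\le\rho+Kp^{-1/4}$ for fixed $Z$.

Let $\tilde M$ have the eigenvectors of $S$ and eigenvalues $m_i$. Rescale $S$ so that $\operatorname{tr}\tilde M^2=p$. Then $\|\tilde M\|^2\le p/k$. Put $\tilde w=\tilde M(u+e)$, and let $P$ project onto the first $k$ eigenvectors. Both $\tilde w$ and $w-\tilde w$ are no longer than $w$, and $w-\tilde w$ lies in the range of $P$. Hence

$$x_+\le|Pu|+q,\qquad q=(u^T\tilde w)_+/|\tilde w|\le1 .$$

With $h^2=1+|\tilde Me|^2$, we have $q\le(u^T\tilde w)_+/h+\big|1-|\tilde w|^2/h^2\big|$. The variable $u^T\tilde w/h$ has mean $\rho/h\le\rho$ and variance $O(1/p)$. The variable $|\tilde w|^2/h^2$ has mean 1 and variance $O(1/k)$. Finally, $E|Pu|\le\sqrt{k/p}$. ∎

### Proof of Lemma 2

We use the following result. Let $X$ be a centered symmetric Gaussian matrix and let $D$ be positive definite. The equation $G^{-1}=iD-E[XGX]$ has a unique solution $G$ with negative definite imaginary part [12], and by [11, Theorem 2.8],

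$$\|E(iD-X)^{-1}-G\|\le v(X)^2\,\|EX^2\|\,\|D^{-1}\|^5 .\tag{7}$$

We remove the factor $\|EX^2\|$ by an operator scaling in the sense of [13].

Rescale so that $\lambda=1$, and put $h=v(Y)^{4/11}$. We may assume $0<h\le1/2$. Let

$$X=\begin{pmatrix}0&Y^T\\Y&0\end{pmatrix},\qquad D=\operatorname{diag}(M,N)\le I,\qquad X_0=D^{1/2}XD^{1/2}.$$

By (2), $EX_0^2=I-D$. Also $v(X_0)^2\le2v(Y)^2$. Define

$$D'=\frac{hI+(1-h)D}{\sqrt{1-h}},\qquad G_0=(iD-X_0)^{-1},\qquad G'=(iD'-X_0)^{-1}.$$

Then $D'\ge hI$, $D\le2D'$, and $F=i(D'-D)$ has norm $O(h)$. The Dyson equation for $(D',X_0)$ is solved by $-i\sqrt{1-h}\,I$. So (7) gives

$$\|EG'+iI\|=O(\sqrt h).\tag{8}$$

Since $G'^*D'G'=G'D'G'^*=-\operatorname{Im}G'$, it follows that

$$E\|D^{1/2}G'\|_2^2+E\|G'D^{1/2}\|_2^2=O(n),\qquad E\|FG'\|_2^2=O(hn).\tag{9}$$

Now consider

$$D^{1/2}(G_0-G')D^{1/2}=(D^{1/2}G')\,(I-FG')^{-1}\,F\,(G'D^{1/2}).$$

By (9), each outer factor has on average $O(\sqrt h\,n)$ singular values above $h^{-1/4}$. Likewise $(I-FG')^{-1}$ has on average $O(hn)$ singular values above 2. So the singular values of the product are $O(\sqrt h)$, with an expected $O(\sqrt h\,n)$ exceptions. The left side has norm at most 3. Its expected trace norm is therefore $O(\sqrt h\,n)$.

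The upper left block of $D^{1/2}G_0D^{1/2}=(iI-X)^{-1}$ is $-i(I+S)^{-1}$. With (8), this gives $E\operatorname{tr}(I+S)^{-1}=\operatorname{tr}M+O(\sqrt h\,n)$. Apply (5) to finish. ∎

### Proof of Lemma 3

On symmetric matrices, write $\mathcal S(U)=E[Y^TUY]$ and $\mathcal S^*(U)=E[YUY^T]$. Define

$$\mathcal T(U)=M^{1/2}\,\mathcal S\big(N\,\mathcal S^*(M^{1/2}UM^{1/2})\,N\big)\,M^{1/2},$$

a version of the saturated self-energy operator of [14]. It is self-adjoint and preserves positivity. By (2), $H:=\mathcal S^*(M)N=I-N$. Therefore

$$\mathcal T(I)=M^{1/2}\mathcal S(N-N^2)M^{1/2}\le I .$$

All eigenvalues of $\mathcal T$ are thus at most 1, so $1-\mathcal T$ is positive semidefinite.

Differentiating (2) shows that $U=-M^{-1/2}(dM/d\lambda)M^{-1/2}$ satisfies $(1-\mathcal T)U=M$. By the Cauchy–Schwarz inequality for $1-\mathcal T$,

$$(\operatorname{tr}M)^2\le\langle U,(1-\mathcal T)U\rangle\,\langle I,(1-\mathcal T)I\rangle=\Big(-\operatorname{tr}\frac{dM}{d\lambda}\Big)\,(p-\operatorname{tr}H^2).$$

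Moreover,

$$\operatorname{tr}H=\langle M,\mathcal S(N)\rangle=p(1-a),\tag{10}$$

so $\operatorname{tr}H^2\ge p^2(1-a)^2/n$. Multiplying by $\lambda^2/p^2$ gives the result. ∎

### Proof of Theorem 4

(i) Let $c_0$ be the least eigenvalue of $\mathbf C$. By (10), $\operatorname{tr}(\Pi N)\ge n-2-p(1-a)\ge pa$. Hence $E[Y^TNY]\ge(c_0pa/n)I$, and (2) yields

$$\lambda\ge c_0\,a(\lambda)^2\,p/n .$$

In particular, $a$ increases continuously from 0 to 1. Fix $\alpha\in(0,1)$ and choose $\lambda$ with $a(\lambda)=\alpha$. Then $v(Y)^2/\lambda\le\kappa/(p\alpha^2)\to0$.

By Lemma 2, $\hat a-a\to0$ in probability at $\lambda$ and at $(1+h)\lambda$, for each fixed $h>0$. For any spectral measure,

$$b(\lambda)\le\frac{(1+h)a(\lambda)-a((1+h)\lambda)}{h}\le(1+h)\,b(\lambda).$$

So $\hat b(\lambda)-b(\lambda)\to0$ in probability as well. Note that $b\ge\alpha^2$.

Replacing each $m_i$ by $\phi(m_i)=\lambda m_i/(1+\lambda m_i)$ does not decrease $\rho$. To see this, choose $t$ with $\sum t\phi(m_i)=\sum m_i$. The function $m-t\phi(m)$ changes sign at most once, from negative to positive, and $m+t\phi(m)$ is increasing. Hence $\sum m_i^2\ge\sum t^2\phi(m_i)^2$.

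Together with Lemma 3, this gives, with probability tending to 1,

$$\rho^2\le\frac{\hat a^2}{\hat b-k/p}\le1-\gamma(1-\alpha)^2+o(1).$$

Apply Lemma 1 and let $\alpha\to0$.

(ii) Take $\mathbf C=c_n\big(\Pi+(I-\Pi)/k_n\big)\otimes I_p$, where $c_n\to1$ makes the diagonal equal to 1. Then $\kappa=k_n$ and $E|\bar Z^i|^2\to0$. Also $nS/c_n$ is a standard Wishart matrix with $n-2$ degrees of freedom. By the classical Wishart limits, the extreme eigenvalues of $S$ tend to $(1\pm\sqrt\gamma)^2$, while $u^TS^{-1}u\to(1-\gamma)^{-1}$ and $u^TS^{-2}u\to(1-\gamma)^{-3}$. Thus $x\to\sqrt{1-\gamma}$ and $\beta\to0$ in (6). ∎

### Proof of Lemma 5

*Step 1: contractive tensors.* A *flattening* of a tensor is the matrix obtained by splitting its indices into two nonempty groups. Call a tensor *contractive* if every flattening has norm at most 1. We need two rules, of the kind used in [15].

- Contracting any tensor with a contractive one, along some but not all indices of the latter, does not increase the Frobenius norm.
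- Contracting two contractive tensors along at least one index gives a contractive tensor, provided each keeps a free index.

The first rule is immediate. For the second, fix a flattening of the result. One factor has a free input index and the other has a free output index. The flattening is then a product of two contractions, each tensored with an identity.

*Step 2: notation.* Write the $j$th row of $Y$ as $(T_jg)^T$, where $g\sim N(0,I_r)$ and $T_j$ is $p\times r$. The three norm hypotheses say that the tensor $T=(T_j(y,a))$ is contractive. Also $\|T\|_2^2\le p$. Define

$$\Lambda(U)=\sum_jT_jUT_j^T,\qquad\Lambda_{yy',aa'}=\sum_jT_j(y,a)\,T_j(y',a').$$

By Step 1, $\Lambda$ is contractive and $\|\Lambda\|_2^2\le p$. Let $\Lambda_s(U)=\Lambda((U+U^T)/2)$ and $\delta^2=\|\Lambda_s\|_2^2/p$. Since $Y^TY=\Lambda(gg^T)$, the variance in the lemma equals $2\delta^2p$. We may assume $\delta\le B^{-7/2}/16$.

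*Step 3: $\Lambda$ has many large singular values.* Let $J$ and $J'$ be the flattenings $(ya\,|\,y'a')$ and $(ya'\,|\,y'a)$ of $\Lambda$. The matrix $J$ is positive semidefinite, with rank at most $n$ and trace at least $p/B$. So $\|J\|_4^4\ge p/B^7$.

Next, $\|J+J'\|_2=2\delta\sqrt p$ and $\|J+J'\|\le2$, so $\|J+J'\|_4^4\le16\delta^2p$. Hence $\|J'\|_4^4\ge\beta p$, where $\beta=1/(16B^7)$.

The matrix $J'$ represents the map $U\mapsto\sum_jT_jU^TT_j$. With $\tau_{ijkl}=\operatorname{tr}(T_iT_j^TT_kT_l^T)$, we therefore have

$$\|J'\|_4^4=\sum\tau_{ijkl}\,\tau_{kjil}\le\sum\tau_{ijkl}^2=\|\Lambda\|_4^4 .$$

Since $\|\Lambda\|_2^2\le p$, Hölder's inequality gives $\|\Lambda\|_8^8\ge\beta^3p$.

*Step 4: a test matrix.* Let $\pi$ be the cyclic permutation of the factors of $(\mathbb R^r)^{\otimes3}$, and put $H=\Lambda^{\otimes3}(\pi)$. Explicitly,

$$H_{y_1y_2y_3,\,y_1'y_2'y_3'}=\sum_{a_1,a_2,a_3}\Lambda_{y_1y_1',a_1a_2}\,\Lambda_{y_2y_2',a_2a_3}\,\Lambda_{y_3y_3',a_3a_1}.$$

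By Step 1, $H$ is contractive. Let $\mathcal L=(\Lambda^*)^{\otimes3}$, which is a contraction in Frobenius norm.

Write $(\Lambda^*\Lambda)^2(U)=\sum_wL_wUL_w^T$, and let $G$ be the Gram matrix of the $L_w$. Expanding the definitions gives

$$\|\mathcal LH\|_2^2=\operatorname{tr}G^3,\qquad\operatorname{tr}G^2=\|\Lambda\|_8^8,\qquad\operatorname{tr}G=\|\Lambda^*\Lambda(I)\|_2^2\le p .$$

As $(\operatorname{tr}G^2)^2\le\operatorname{tr}G\cdot\operatorname{tr}G^3$, we obtain

$$\|\mathcal LH\|_2\ge\beta^3\sqrt p .\tag{11}$$

*Step 5: $H$ is nearly fixed by small projections.* The tensor $H$ is a ring of six copies of $T$, whose free indices occur in the order $y_1,y_1',y_2,y_2',y_3,y_3'$. Cutting the ring expresses the flattening $F=(y_1'y_2\,|\,\text{rest})$ as a product of two matrices. Each has Frobenius norm at most $\sqrt p$ by Step 1. Hence $\|F\|_1\le p$.

For $0<\theta<1$, let $\Theta$ project $\mathbb R^p\otimes\mathbb R^p$ onto the left singular vectors of $F$ with singular value at least $\theta$. Then $\|(I-\Theta)F\|_2^2\le\theta p$. Also $\Theta\le\theta^{-2}FF^T$. Since $H$ is contractive, both partial traces of $\Theta$ have norm at most $\theta^{-2}$.

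Exchanging $y_i$ and $y_i'$ replaces one factor $\Lambda$ by $2\Lambda_s-\Lambda$. By Step 1, this turns $H$ into $-H$ up to an error of Frobenius norm at most $2\delta\sqrt p$. Combining this with cyclic symmetry, we see that applying $\Theta$ to any one of the pairs

$$(y_1,y_2),\quad(y_2,y_3),\quad(y_1',y_2'),\quad(y_2',y_3')$$

moves $H$ by at most $(\sqrt\theta+2\delta)\sqrt p$. With $V=(\Theta\otimes I)(I\otimes\Theta)$, it follows that

$$\|H-VHV^T\|_2\le(4\sqrt\theta+8\delta)\sqrt p .\tag{12}$$

*Step 6: a parity argument.* Let $W=VV^T$. The map $U\mapsto\mathcal L(VUV^T)$ has the form $U\mapsto L(I\otimes U)L^T$ for a matrix $L$. Since $\|H\|\le1$, Hölder's inequality gives

$$\|\mathcal L(VHV^T)\|_2\le\|L\|_4^2=\|\mathcal LW\|_2 .\tag{13}$$

We next bound the partial traces of $W$. We have $W\le\Theta\otimes I$ and $\operatorname{Tr}_3W\le\theta^{-2}\Theta$. Moreover, $\operatorname{Tr}_{12}W=\operatorname{Tr}_{12}[(\Theta\otimes I)(I\otimes\Theta)]\le\theta^{-4}I$. Thus every trace of $W$ over one factor has norm at most $\theta^{-2}$, and every trace over two factors has norm at most $\theta^{-4}$.

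Let $U$ act on factor $i$ and $U'$ on the other two. Since $W\ge0$,

$$\langle W,U\otimes U'\rangle^2\le\langle W,UU^T\otimes I\rangle\,\langle W,I\otimes U'^TU'\rangle\le\theta^{-6}\|U\|_2^2\|U'\|_2^2 .$$

So the flattening $(y_iy_i'\,|\,\text{rest})$ of $W$ has norm at most $\theta^{-3}$. Applying $\Lambda_s^*$ to factor $i$ of $W$ therefore gives a tensor of Frobenius norm at most $\theta^{-3}\delta\sqrt p$.

Decompose $W$ into symmetric and skew parts in each of the three factors. The component that is skew in all three vanishes, because it is a skew matrix and $W$ is symmetric. Every other component is symmetric in some factor, where $\Lambda^*$ acts as $\Lambda_s^*$. Since $\Lambda^*$ preserves the decomposition,

$$\|\mathcal LW\|_2\le\sqrt3\,\theta^{-3}\delta\sqrt p .\tag{14}$$

Combining (11)–(14) gives $\beta^3\le4\sqrt\theta+8\delta+\sqrt3\,\theta^{-3}\delta$. Take $\sqrt\theta=\beta^3/8$. Then $\delta\ge c\beta^{21}$, so $\delta^2\ge c'B^{-294}$. ∎

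### Proof of Lemma 6

The first half of the argument gives a row and column decomposition related to those in [16]. Write $Y=\sum_lg_lY_l$. Let $W=Y+i\tilde Y$, where $\tilde Y$ is an independent copy, and put $G_1=(I+W^*W)^{-1}$ and $G_2=(I+WW^*)^{-1}$. Complex Gaussian integration by parts gives

$$2\,E\sum_l\operatorname{tr}(Y_l^TG_2Y_lG_1)=E\operatorname{tr}(W^*WG_1)\le p .$$

On average, $W$ has at most $2\eta p$ singular values above 4. By Markov's inequality, some realization has at most $6\eta p$ of them and also satisfies $\sum_l\operatorname{tr}(Y_l^TG_2Y_lG_1)\le p$. Fix such a realization.

Let $P$ and $Q$ project away from the real and imaginary parts of the corresponding left and right singular vectors. Then $P\le17G_2$ and $Q\le17G_1$, so $E\|PYQ\|_2^2\le289p$. Replace $Y$ by $PYQ$. Next project away the eigenspaces of $EYY^T$ and $EY^TY$ with eigenvalues above $1/\eta$. So far $O(\eta p)$ dimensions have been removed. Compression never increases the number of singular values above 2.

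Suppose now that both second-moment matrices have norm at most $L$, where $L\ge16$. Let $P_1$, of rank $d$, project onto the eigenvalues of $EYY^T$ above $L/2$, and put $U=P_1Y$. Wick's formula and the Cauchy–Schwarz inequality give

$$E\|U\|_4^4\le\operatorname{tr}(EUU^T)^2+2\operatorname{tr}(EU^TU)^2\le3dL^2 .$$

Splitting the singular values of $U$ at 2, we get

$$dL/2\le E\|U\|_2^2\le4d+\sqrt{3dL^2\eta p}\,.$$

Hence $d\le48\eta p$. The same holds for $EY^TY$. We can therefore halve $L$ by removing $O(\eta p)$ further dimensions. At most $\log_2(1/\eta)$ halvings are needed, and $\eta\log(2/\eta)=O(\sqrt\eta)$. ∎

### Proof of Theorem 7

Suppose the expectation is at most $\eta$, where $\eta>0$ is smaller than a suitable absolute constant. Lemma 6 gives $Y'=PYQ$, and $Y-Y'$ has rank $O(\sqrt\eta\,p)$. By interlacing, the eigenvalues $s_i'$ of $S'=Y'^TY'$ satisfy

$$E\sum_i\min(1,|s_i'-1|)=O(\sqrt\eta\,p).$$

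The noncommutative Khintchine in Schatten norm [17, §9.8] gives

$$E\|Y'\|_8^8\le K\big[\operatorname{tr}(EY'Y'^T)^4+\operatorname{tr}(EY'^TY')^4\big]=O(p).$$

By the Cauchy–Schwarz inequality, $E\|S'-I\|_2^2=O(\eta^{1/4}p)$. In particular, $E\|Y'\|_2^2\ge p/2$. Apply Lemma 5 to $Y'/\sqrt{16B}$, with $32B$ in place of $B$. Since $E\|S'-ES'\|_2^2\le E\|S'-I\|_2^2$, we obtain $\eta^{1/4}\ge cB^{-294}$. As $B\ge2$, constants can be absorbed into the exponent. ∎

### Proof of Theorem 8

We first show that, for all projections $P,Q$ of corank at most $p/(16B)$,

$$E\|PZQ\|_2^2\ge\frac{p\,\|\mathbf C\|}{2B}.\tag{15}$$

Under (a), the left side is at least $(\|\mathbf C\|/\kappa)\,np/2$. Under (b), it is at least

$$np-p\operatorname{tr}((I-P)R)-n\operatorname{tr}(I-Q)\ge np/2,$$

because $\operatorname{tr}((I-P)R)\le\|I-P\|_2\|R\|_2\le n/4$. In this case $\|\mathbf C\|\le n$, so (15) follows.

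Let $\eta=B^{-A_1}$ for a large absolute constant $A_1$, and assume $p\ge\eta^{-2}$. By Lemma 1, it suffices to prove $E\rho\le1-\eta$. Suppose otherwise.

Put $F(s)=p^{-1}\sum_i\min(1,|s_i/s-1|)$ and $\hat s=p/\sum_im_i$. With probability at least $1/2$,

$$p^{-1}\sum_i(m_i\hat s-1)^2=\rho^{-2}-1=O(\eta),$$

and hence $F(\hat s)=O(\sqrt\eta)$.

Set $s_0=\|\mathbf C\|/(100Bn)$. Choose the deterministic $s$ with $E\hat a(s)=1/2$, and let $s_*=\max(s,s_0)$. At scale $s_*$, the variances in (5) are $O(B/p)=O(\eta)$. Consequently, on an event of probability at least $1/4$,

$$F(\hat s)=O(\sqrt\eta),\qquad\frac{s_*}{s_*+\hat s}=E\hat a(s_*)+O(\sqrt\eta).\tag{16}$$

*Case $s\ge s_0$.* On this event, $\hat s/s=1+O(\sqrt\eta)$, so $F(s)=O(\sqrt\eta)$. By (5), $EF(s)=O(\sqrt\eta)$. But $v(Y/\sqrt s)^2\le100B$. This contradicts Theorem 7 when $A_1$ is large.

*Case $s<s_0$.* Now $E\hat a(s_0)\ge1/2$, so (16) gives $\hat s\le3s_0/2$. Apply (5) at scale $s_0$, with $f$ equal to 0 on $[0,3]$, equal to 1 on $[4,\infty)$, and linear in between. It follows that $Y/\sqrt{s_0}$ has on average $O(\sqrt\eta\,p)$ singular values above 2.

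Lemma 6 then supplies $P,Q$ of corank $O(\eta^{1/4}p)$ with $E\|PYQ\|_2^2\le16s_0p$. Let $P'$ project onto the intersection of the ranges of $P$ and $\Pi$. Its corank exceeds that of $P$ by at most 2, and

$$E\|P'ZQ\|_2^2\le16ns_0p=0.16\,p\|\mathbf C\|/B .$$

For large $A_1$, this contradicts (15). ∎

### Proof of Theorem 9

Constants in this proof may depend on $\gamma$. We choose $t\in(0,1)$ small, then an integer $r$ large, then $h>0$ small. All three are independent of $n$.

*Construction.* By the Hurwitz–Radon theorem [18], for some $d$ there are real $d\times d$ matrices $\Gamma_1,\dots,\Gamma_r$ with

$$\Gamma_i^T\Gamma_j+\Gamma_j^T\Gamma_i=2\delta_{ij}I .$$

Form a block diagonal matrix from $\lceil p/d\rceil$ independent copies of $r^{-1/2}\sum_ig_i\Gamma_i$, with standard normal $g_i$. Keep its first $p$ columns and add zero rows to obtain an $n\times p$ matrix $V$. Then $EVV^T\le I$, and $V^TV$ is diagonal, with $\chi_r^2/r$ entries that are independent between blocks.

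Let $U=\sqrt n\,OV$, where $O$ is the orthogonal discrete cosine matrix, so that $O_{ij}^2\le2/n$. Each row $U_j$ has block diagonal covariance, and each block has trace at most $2d$. Put

$$\Sigma_j=\operatorname{Cov}(U_j)+t^2I,\qquad L=2d+1,\qquad B_j=(I-h^2\Sigma_j)^{1/2},$$

with $hL\le1$. Then $\|B_j-I\|\le h^2L$. For independent standard normal vectors $\xi,\zeta_1,\dots,\zeta_n$ and fixed signs $\sigma_j$, define

$$Z_j=\sigma_jB_j\xi+h(U_j+t\zeta_j).$$

This model is calibrated and $\mathbf C\ge h^2t^2I$. Hence $\kappa\le n/(ht)^2$.

*The means.* Pair the points within each class, leaving at most one unpaired, and give each pair opposite random signs. In each class, the mean of $\|\sum_j\sigma_jB_j\|_2^2$ is $O(nph^4L^2+p)$. Fix signs for which this bound holds in both classes. Then

$$E|\bar Z^i|^2=O(h^2)+o(1).\tag{17}$$

*The least eigenvalue.* Write $Y/(ht)=F+G$, where $G=\Pi\zeta/\sqrt n$ is independent of $F$. With probability tending to 1, $\|G\|\le3$. In that event, any unit vector $z$ with $|(F+G)z|\le\delta\le1$ has $\max(|z|,|Fz|)\le4$.

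Given $F$, the unit vectors satisfying this last bound have a $\delta$-net of size at most $(12/\delta)^p$ in the norm $\max(|z|,|Fz|)$. Each net point satisfies $|(F+G)z|\le5\delta$ with probability at most $(K\delta)^{n-2}$. Since $\gamma<1$, a union bound with small fixed $\delta$ gives

$$\|h^2S^{-1}\|=O(t^{-2})\tag{18}$$

with probability tending to 1.

*The bulk.* Up to a matrix of rank at most 3,

$$Y/h=OV+t\zeta/\sqrt n+F',\qquad\|F'\|_2^2\le h^2L^2|\xi|^2 .$$

So with probability tending to 1, the singular values of $Y/h$ lie in $[1-5t,1+5t]$, except for a fraction $O\big((r^{-1}+h^2L^2)/t^2\big)$. With (18), this gives

$$\frac1p\|h^2S^{-1}-I\|_2^2=O\Big(t^2+\frac{r^{-1}+h^2L^2}{t^6}\Big).\tag{19}$$

For uniform $u$, the left side of (19) is $E_u|(h^2S^{-1}-I)u|^2$. By (17)–(19), our order of choosing $t,r,h$ makes both $|h^2w-u|$ and $|\beta|$ in (6) arbitrarily small, with limiting probability arbitrarily close to 1. The error is then arbitrarily close to $\Phi(-\Delta/2)$. ∎
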